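# Quantile Bandits with One Bit per Batch: When Does the Reward Range Stop Mattering?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification for quantile rewards when each agent makes $m$ arm pulls, returns a single bit, and leaves. For $m=1$, Lau and Scarlett showed that threshold queries incur a cost logarithmic in $\lambda/\epsilon$, where $\lambda$ is the range of the quantiles and $\epsilon$ is the tolerance. We ask how many rewards one bit must depend on before this dependence disappears. For the $q$-quantile and gap $\Delta$, the answer is
$$m_*=\frac{\pi\sqrt{q(1-q)}}{\Delta},$$
up to an additive constant depending only on $q$. Below this batch size, the optimal cost lies between the iterated logarithms $\log^{(m+1)}(\lambda/\epsilon)$ and $\log^{(m)}(\lambda/\epsilon)$. Above it, the cost is bounded independently of the range, and its worst-case value is $\exp((1+o(1))m_*^2/m)$ for $m_*\ll m\ll m_*^2/\log m_*$. The lower bounds hold for arbitrary adaptive and randomized 1-bit queries.

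## 1 Introduction

In quantile best-arm identification, a learner samples from $K$ unknown distributions in order to find one whose $q$-quantile is within $\epsilon$ of the largest. When the rewards are visible, only comparisons are needed, so the range $[0,\lambda]$ containing the quantiles is irrelevant. Lau and Scarlett (2025) considered a communication-constrained version in which each reward is seen by a memoryless agent who returns one bit. Their algorithm locates the quantiles by noisy binary search and pays a factor $\log(\lambda/\epsilon)$. They also showed that threshold queries cannot avoid this factor, even for two deterministic arms.

The learner, however, only needs to know which quantile is larger. Moreover, if the agents are users or devices, each of them may well see several rewards. This leads to the question of this paper:

> *How many rewards must an agent see before sending its bit, if the cost is to be independent of the range?*

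There are two natural guesses:

(i) Two rewards suffice, since the agent can compare them. This does solve the deterministic instances.

(ii) About $\Delta^{-2}$ rewards are needed at gap $\Delta$, since only then can the agent usefully compare empirical quantiles.

We show that both are wrong. The transition occurs at $\pi\sqrt{q(1-q)}/\Delta+O_q(1)$ rewards, and we describe the cost on each side of it.

A small example shows the obstruction. One die shows 3 with probability $1/\sqrt2$ and 1 otherwise. Another shows 2 with probability $1/\sqrt2$ and 4 otherwise. Their medians are 3 and 2, yet the ranking of any three rolls has the same law if the dice are exchanged. We use such dice for every $m$, and show that on a large enough range their faces can be labelled so that a given algorithm learns essentially nothing beyond rankings.

### 1.1 Related Work

**Quantile bandits and 1-bit feedback.** Quantile best-arm identification with visible rewards was studied by Szörényi et al. (2015), Nikolakakis et al. (2021), and Howard and Ramdas (2022). The closest work to ours is that of Lau and Scarlett (2025), whose notions of reliability and gap we adopt. Logarithmic localization costs also appear in 1-bit mean estimation (Lau and Scarlett, 2026), 1-bit identification of the best mean (Luong et al., 2026), and locally private quantile estimation (Aamand et al., 2025). In these works each message depends on one sample.

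**Several samples per message.** Acharya et al. (2021) study discrete distribution estimation with several samples per user, and Lau et al. (2026) study regret in linear bandits with one bit per batch. In learning a population of coins from $m$ tosses each, Tian et al. (2017) and Vinayak et al. (2019) found a resolution limit of order $1/m$, and an exponential cost for resolutions between $1/m$ and $1/\sqrt m$. Our range-free regime has the same shape, and our estimator follows their use of Bernstein polynomials. In our problem we also obtain the sharp constants. To our knowledge, the effect of the batch size on the range dependence has not been studied.

**Techniques.** The recursion on common prefixes in Section 3.1 is adapted from private algorithms for the interior point problem (Bun et al., 2015; Kaplan et al., 2020). Ramsey's theorem is a standard way to reduce to comparisons (Moran et al., 1985; Alon et al., 2019). We must also exclude comparisons *between* batches, which we do by an averaging argument in the spirit of the theory of contractable arrays (Kallenberg, 1992). Our dice come from the pulse sequence that Uhrig (2007) introduced for quantum dynamical decoupling, and the identity we need for them is due to Yang and Liu (2008).

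## 2 Problem Setup and Contributions

### 2.1 Problem Setup

**Arms and quantiles.** Arm $k\in\mathcal A=\{1,\dots,K\}$, where $K\ge2$, has reward CDF $F_k$ and quantile functions
$$Q_k(p)=\inf\{x:F_k(x)\ge p\},\qquad Q_k^+(p)=\sup\{x:F_k(x)\le p\}.$$
Let $\mathcal E$ be the set of instances with $Q_k(q)\in[0,\lambda]$ for all $k$. Arm $k$ is *$\epsilon$-optimal* if $Q_k(q)\ge\max_aQ_a(q)-\epsilon$.

**One bit per batch.** At each step, the learner chooses a list of $m$ arms, with repetitions allowed, and a measurable function $f:\mathbb R^m\to\{0,1\}$. Both may depend on earlier bits and on a random seed. A new agent pulls the listed arms, observes independent rewards $X_1,\dots,X_m$, and returns $f(X_1,\dots,X_m)$. We write $\tau$ for the number of batches used, so the number of pulls is $m\tau$.

**Reliability and gaps.** An algorithm is *reliable* if, on every instance in $\mathcal E$, it stops with an arm that is not $\epsilon$-optimal with probability at most $\delta$. It need not stop on every instance. For $0<\Delta<\min(q,1-q)$, let $\mathcal E_\Delta\subset\mathcal E$ consist of the instances in which some arm $k$ satisfies
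$$Q_k^+(q-\Delta)\ge M-\epsilon/2,\qquad\text{where } M=\max_{a\ne k}Q_a(q+\Delta).\tag{1}$$
Up to rounding, this is the gap condition of Lau and Scarlett (2025) with their parameters $c=1$ and $S=\mathcal A$. It implies
$$F_a(M)\ge q+\Delta\quad(a\ne k),\qquad \mathbb P_{X\sim F_k}[X<M-\epsilon/2]\le q-\Delta.\tag{2}$$

**Definition 1 (Cost).** Let $\rho=\lambda/\epsilon$. The cost $T_m(\rho,\Delta)$ is the least $T$ for which some reliable algorithm satisfies $\mathbb P_\nu[\tau\le T]\ge1-\delta$ for all $\nu\in\mathcal E_\Delta$. The *range-free cost* is $T_m(\infty,\Delta)=\sup_\rho T_m(\rho,\Delta)$.

Both costs are non-increasing in $m$. We regard $q$, $K$ and $\delta\in(0,1/6]$ as fixed, write $\log^{(j)}$ for the $j$-fold iterated logarithm, and set
$$\sigma=\sqrt{q(1-q)},\qquad m_*=\pi\sigma/\Delta.$$

### 2.2 Summary of Contributions

- For every $m$, we give an algorithm with cost $O(\log^{(m)}\rho)$ (Theorem 1). Two pulls per batch already reduce the known $\log\rho$ to $\log\log\rho$.
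- For $m\ge m_*+O_q(1)$, we give an algorithm whose cost does not depend on $\rho$ (Theorem 2).
- For $m\le m_*-O_q(1)$, we show that every algorithm has cost $\Omega(\log^{(m+1)}\rho)$ (Theorem 3).
- We show that the exponent $m_*^2/m$ in the cost of the range-free algorithm is optimal, including its constant (Theorem 4).

## 3 Algorithms and Upper Bounds

### 3.1 An Iterated-Logarithm Bound for Every Batch Size

Clip each reward to $[0,\lambda]$, multiply it by $2/\epsilon$, and round up. This gives a *discretized reward* in $\{0,\dots,n\}$, where $n=\lceil2\rho\rceil$. Let $G_k$ be its CDF for arm $k$. An integer $z$ *certifies* arm $k$ if
$$G_k(z-2)<q<G_a(z)\quad\text{for all }a\ne k.\tag{3}$$
In that case $Q_a(q)\le z\epsilon/2<Q_k(q)+\epsilon$, so $k$ is $\epsilon$-optimal.

Our learner verifies (3) without learning $z$. It sends a short hint, from which each agent reconstructs the same $z$ with constant probability using its own rewards.

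Let $n_0=n$ and $n_{r+1}=\lceil\log_2(n_r+1)\rceil$. Write the elements of $\{0,\dots,n\}$ with $n_1$ binary digits, and let $\operatorname{lcp}(y,y')\in\{0,\dots,n_1\}$ be the length of their longest common prefix. For every $n$, we define a hint $\phi_r(y_0,\dots,y_r)\in\{0,\dots,n_r\}$ and a random pivot $\psi_r(t;y_1,\dots,y_r)\in\{0,\dots,n\}$ by recursion on $r$.

Set $\phi_0(y_0)=y_0$ and $\psi_0(t)=t$. For $r\ge1$, put $\ell_i=\operatorname{lcp}(y_i,y_r)$ and use the maps of order $r-1$ on the domain $\{0,\dots,n_1\}$:

- The hint is $\phi_r(y_0,\dots,y_r)=\phi_{r-1}(\ell_0,\dots,\ell_{r-1})$.
- For the pivot, draw $\ell=\psi_{r-1}(t;\ell_1,\dots,\ell_{r-1})$. Let $B$ be the set of elements of $\{0,\dots,n\}$ that share their first $\min(\ell+1,n_1)$ digits with $y_r$. Return $y_r$, $\min B$ or $\max B$, each with probability $1/3$.

**Lemma 1 (Repeatable pivots).** *For each $r\ge0$ there is $c_r>0$ with the following property. Let $Y_0,\dots,Y_r$ be i.i.d. from any law $P$ on $\{0,\dots,n\}$, for any $n\ge1$. Then there is an integer interval $J\subseteq\{0,\dots,n_r\}$ such that:*

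*(i) $\mathbb P[\phi_r(Y_0,\dots,Y_r)\in J]\ge c_r$;*

*(ii) for every $t\in J$, some $z$ in the convex hull of the support of $P$ satisfies $\mathbb P[\psi_r(t;Y_1,\dots,Y_r)=z]\ge c_r$.*

*Proof.* See Appendix A.1. ∎

In the following algorithm, the $Y_i$ are discretized rewards of independent, uniformly chosen arms, and $Y^{(k)}$ is a further discretized reward of arm $k$. Each query uses at most $m$ pulls.

> **Algorithm 1.** Set $\beta=c_{m-1}(\Delta/2K)^m$, $\gamma=\beta\Delta/10$ and $W=\lceil12/(\beta\delta\gamma^2)\rceil$.
>
> 1. By noisy binary search on $V=\phi_{m-1}(Y_0,\dots,Y_{m-1})$, find a set $\mathcal N$ of at most $4/\beta$ hints that meets every integer interval $J$ with $\mathbb P[V\in J]\ge\beta$.
> 2. Draw a uniformly random function $H:\{0,\dots,n\}\to[W]$. Write $Z_t=\psi_{m-1}(t;Y_1,\dots,Y_{m-1})$. For all $t\in\mathcal N$, $j\in[W]$, $k\in\mathcal A$ and $s\in\{0,2\}$, compute an estimate $\hat A(t,j,k,s)$, accurate to within $\gamma$, of
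> $$\mathbb P[H(Z_t)=j,\ Y^{(k)}\le Z_t-s]-q\,\mathbb P[H(Z_t)=j].$$
> 3. Return $k$ if some $(t,j)$ has $\hat A(t,j,k,2)<-2\gamma$ and $\hat A(t,j,a,0)>2\gamma$ for all $a\ne k$. If there is no such arm, never stop.

**Theorem 1 (Iterated-logarithm upper bound).** *Algorithm 1 is reliable, and for all fixed $m\ge1$ and $\Delta$ it gives*
$$T_m(\rho,\Delta)=O(\log^{(m)}\rho)\qquad\text{as }\rho\to\infty.$$

Only Step 1 has a cost depending on $\rho$, and it searches a domain of size $O(\log^{(m-1)}\rho)$. The full proof is in Appendix A.2.

**Remark 1 (Unknown gap).** One can run Algorithm 1 with parameters $(2^{-i}\min(q,1-q),\,2^{-i}\delta)$ for $i=1,2,\dots$, moving to the next run whenever Step 3 finds no arm. This gives the same dependence on $\rho$ without knowledge of $\Delta$.

### 3.2 A Range-Free Algorithm

Our second algorithm only asks which arm produced the $i$-th smallest value in a batch, after one arm's rewards have been shifted by $\epsilon$. Let
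$$b_i(u)=m\binom{m-1}{i-1}u^{i-1}(1-u)^{m-i}$$
be the density of the $i$-th smallest of $m$ uniform variables. We combine the answers using weights that turn these densities into an approximate step function.

**Lemma 2 (Rank weights).** *There is a constant $C_q$ such that, for $D=\lceil m_*+C_q\rceil$ and every $m\ge D$, there are weights $w_1,\dots,w_m$ with*
$$\int_0^1\Big|\frac1m\sum_iw_ib_i(u)-\mathbf 1\{u\le q\}\Big|\,du\le\frac\Delta2-\frac1{2D^2},\qquad \frac1m\sum_iw_i^2\le4D^2\prod_{i=1}^{D-1}\frac{m+i}{m-i}.$$

*Proof.* See Appendix C.1. ∎

> **Algorithm 2.** For every ordered pair $(k,a)$ of distinct arms, perform Steps 1–3.
>
> 1. Assign each of the $m$ pulls to $k$ or $a$ by a fair coin, and draw $I$ uniformly from $[m]$.
> 2. The agent adds $\epsilon$ to the rewards of $k$ and sorts the batch, breaking ties at random. It returns $L=+1$ if the $I$-th smallest value came from $a$, and $L=-1$ otherwise.
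> 3. Repeat Steps 1–2 to obtain a median-of-means estimate $\hat h_{k,a}$ of $\mathbb E[w_IL]$, with accuracy $1/(4D^2)$ and failure probability $\delta/K^2$.
>
> Return any $k$ with $\hat h_{k,a}>\Delta/2$ for all $a\ne k$. If there is none, never stop.

**Theorem 2 (Range-free upper bound).** *If $m\ge D=\lceil m_*+C_q\rceil$, then Algorithm 2 is reliable and*
$$T_m(\infty,\Delta)=O\Big(K^2D^6\log\frac K\delta\cdot\prod_{i=1}^{D-1}\frac{m+i}{m-i}\Big).$$
*The product is $\exp((1+o(1))m_*^2/m)$ when $m_*\to\infty$ and $m/m_*\to\infty$.*

*Proof.* See Appendix C.2. ∎

## 4 Lower Bounds

### 4.1 From Arbitrary Queries to Rankings

Algorithm 1 shows that the digits of the rewards can be very useful. The next result limits their use when the range is large. Given continuous CDFs $F_+,F_-$ and a sign vector $e\in\{\pm1\}^m$, let $R_e$ be the law of the ranking of independent variables $X_i\sim F_{e_i}$.

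**Proposition 1 (Reduction to rankings).** *Suppose that $F_\pm(x)=p\pm A$ at some point $x$, where $A>0$ and*
$$2A\Big(1-\frac{|p-q|+\Delta}{\min(q,1-q)}\Big)>\Delta.\tag{4}$$
*Let $\kappa=\max_e\mathrm{KL}(R_{-e}\|R_e)$. There is $c'_m>0$, depending only on $m$, such that for all sufficiently large $\rho$,*
$$T_m(\rho,\Delta)\ge\min\Big\{\frac1{6\kappa},\ c'_m\log^{(m+1)}\rho\Big\}.$$

*Proof outline.* We collect the answers to all queries that the algorithm might ask, over all seeds, into a Hilbert-space-valued function of $m$ rewards. Ramsey's theorem for $(m+1)$-tuples produces blocks of reward values over which the averages of this function are nearly constant. We place the reward distributions on these blocks. The details are in Appendix D. ∎

### 4.2 Below the Critical Batch Size

For an integer $N\ge2$, let $u_j=\sin^2(j\pi/2N)$ for $0\le j\le N$. Let $\xi_N:[0,1]\to\{\pm1\}$ equal $(-1)^j$ on $(u_j,u_{j+1})$. Consecutive nodes are at most $\pi/2N$ apart.

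**Lemma 3 (Chebyshev sign pattern).**

*(i) $\int_0^{u_j}\xi_N=(-1)^{j-1}\sqrt{u_j(1-u_j)}\,\tan(\pi/2N)$.*

*(ii) (Yang and Liu, 2008.) If $r<N$ and $S\subseteq[r]$ has odd size, then*
$$\int_{0<x_1<\dots<x_r<1}\ \prod_{i\in S}\xi_N(x_i)\,dx=0.$$

For completeness, we prove both parts in Appendix B. The densities $1\pm\xi_4$ give the dice of Section 1.

**Theorem 3 (Iterated-logarithm lower bound).** *There is a constant $C'_q$ such that, for all fixed $m$ and $\Delta$ with $1\le m\le m_*-C'_q$,*
$$T_m(\rho,\Delta)=\Omega(\log^{(m+1)}\rho)\qquad\text{as }\rho\to\infty.$$

*Proof.* Let $N=\lfloor m_*-C'_q/2\rfloor$. Then $N\ge m+C'_q/2-1$, so by taking $C'_q$ large we ensure that $N>m$ and that $N$ exceeds any given constant. Let $u_j$ be the node nearest to $q$, and let $F_\pm$ have densities $1\pm(-1)^{j-1}\xi_N$ on $[0,1]$.

The probability of any ranking has the form
$$\int_{x_1<\dots<x_m}\prod_i(1+e'_i\xi_N(x_i))\,dx$$
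for some signs $e'_i$, and replacing $e$ by $-e$ flips all of these signs. After expanding the product, the terms of odd degree vanish by Lemma 3(ii). Hence $R_e=R_{-e}$ and $\kappa=0$.

At $x=u_j$ we have $p=u_j=q+O(1/N)$, and $A$ is given by Lemma 3(i). Also $\Delta\le2/N$. Hence, for a constant $C$ depending only on $q$ and all large $N$, the left side of (4) is at least
$$\frac{\pi\sigma}N\Big(1-\frac CN\Big)\ge\frac{\pi\sigma}{N+2C}.$$
This exceeds $\pi\sigma/m_*=\Delta$ once $C'_q>4C$. Proposition 1 completes the proof. ∎

### 4.3 Above the Critical Batch Size

**Theorem 4 (Range-free lower bound).** *If $m/m_*\to\infty$ and $m/m_*^2\to0$, then*
$$T_m(\infty,\Delta)\ge\exp\big((1-o(1))\,m_*^2/m\big).$$

*Proof outline.* We cut a smooth density into thin cells and give alternate cells to the two arms. As far as rankings are concerned, exchanging the arms is the same as translating the density by one cell. The law of the ranking is periodic and analytic in the translation, which forces it to be almost constant. The sharp constant comes from choosing a density for which the sample $q$-quantile is a nearly efficient location estimator. The details are in Appendix E. ∎

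## 5 The Critical Batch Size

Theorems 2–4 answer the question of Section 1.

**Corollary 1.**

*(i) The least $m$ with $T_m(\infty,\Delta)<\infty$ is $\pi\sqrt{q(1-q)}/\Delta+O_q(1)$.*

*(ii) If $m/m_*\to\infty$ and $m=o(m_*^2/\log m_*)$, then*
$$\log T_m(\infty,\Delta)=(1+o(1))\,\frac{\pi^2q(1-q)}{m\Delta^2}.$$

*(iii) As $\Delta\to0$, the range-free cost is polynomial in $1/\Delta$ if and only if $m=\Omega\big(\Delta^{-2}/\log(1/\Delta)\big)$.*

*Proof.* Part (i) follows from Theorems 2 and 3. Part (ii) follows from Theorems 2 and 4, since $\log D=o(m_*^2/m)$ in this regime. In (iii), sufficiency follows from Theorem 2. Necessity follows from (ii) and monotonicity in $m$, applied along a subsequence. ∎

**Remark 2 (The role of memory).** These costs arise because rewards are forgotten between bits. Suppose instead that an agent may keep one discretized reward $z$ across queries. By Appendix A.2, a reward of a random arm satisfies (3) with margin $\Delta/2$ with probability at least $\Delta/2K$. The condition can then be tested by comparing fresh rewards with $z$. This gives a range-free cost of $\widetilde O(K^2\Delta^{-3})$. In contrast, batches of $\Delta^{-1.99}$ fresh rewards have a superpolynomial range-free cost.

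**Remark 3 (What remains open).** Below $m_*$, our upper and lower bounds differ by one application of the logarithm. They show that two more pulls per batch strictly improve the order of growth, but they do not determine that order exactly. The constant in Theorem 1 grows rapidly with $m$, and we have not optimized the dependence on $K$.

## Appendix A. Analysis of Algorithm 1

### A.1 Proof of Lemma 1 (Repeatable Pivots)

We use induction on $r$, with $c_0=1$ and $c_r=2^{-r-2}c_{r-1}/3$. For $r=0$, take $J$ to be the smallest integer interval containing the support.

Let $r\ge1$. If $P$ has an atom $z$ of mass at least $1/2$, take $J=\{0,\dots,n_r\}$. For every $t$, the pivot equals $z$ with probability at least $1/6$.

Otherwise, descend the binary prefix tree from the root, always moving to the heavier child, until the first node $v$ with $P(v)<1/2$. Then $P(v)\ge1/4$. For $y\notin v$ and $y'\in v$, the value $\operatorname{lcp}(y,y')$ depends only on $y$ and is smaller than the depth of $v$. Call it $\ell(y)$.

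The event $\{Y_r\in v\}\cap\{Y_0,\dots,Y_{r-1}\notin v\}$ has probability at least $2^{-r-2}$. Given this event, $\ell(Y_0),\dots,\ell(Y_{r-1})$ are i.i.d. with some law $P'$. Let $J$ be the interval that the induction hypothesis provides for $P'$. Then (i) holds.

Fix $t\in J$. Given the same event, the inner call returns a fixed value $\ell$ in the convex hull of the support of $P'$ with probability at least $c_{r-1}$. In that case $B$ is the node of depth $\ell+1$ containing $v$, which does not depend on $Y_r$. This interval contains a support point of $P$. It also omits one, namely any support point $y\notin v$ with $\ell(y)\le\ell$. Hence one of its endpoints lies in the convex hull of the support. That endpoint is returned with probability at least $1/3$, which proves (ii). ∎

### A.2 Proof of Theorem 1 (Iterated-Logarithm Upper Bound)

**Finding the hints.** We use the following result of Gretta and Price (2024). Let $G$ be the CDF of a variable on $\{0,\dots,n'\}$, and let $0<\eta\le\min(p,1-p)$. Using $O(\eta^{-2}\log((n'+2)/\delta'))$ threshold queries, one can find, with probability at least $1-\delta'$, a point $t\in\{0,\dots,n'\}$ such that $[G(t-1),G(t)]$ meets $(p-\eta,p+\eta)$.

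Apply this to $V$ with $\eta=\beta/4$ and $\delta'=\beta\delta/12$, for every multiple $p$ of $\eta$ in $[\eta,1-\eta]$. Let $\mathcal N$ be the set of outputs. If $G(b)-G(a-1)\ge\beta$, then $[G(a-1),G(b)]$ contains $[p-\eta,p+\eta]$ for one such $p$. The corresponding output has $G(t)>G(a-1)$ and $G(t-1)<G(b)$, so it lies in $[a,b]$. Thus Step 1 succeeds with probability at least $1-\delta/3$. It uses $O(\log(n_{m-1}+2))=O(\log^{(m)}\rho)$ batches.

**Isolating the pivots.** Let $p_t$ be the law of $Z_t$. The random variable
$$\sum_{t\in\mathcal N}\sum_{z\ne z'}p_t(z)p_t(z')\mathbf 1\{H(z)=H(z')\}$$
has mean at most $|\mathcal N|/W\le\delta\gamma^2/3$. It is therefore at most $\gamma^2$ with probability at least $1-\delta/3$.

A bucket $H^{-1}(j)$ with total $p_t$-mass $\mu$ and largest atom $\mu_1$ contributes at least $\mu(\mu-\mu_1)\ge(\mu-\mu_1)^2$ to this sum. So on this event, every nonempty bucket has mass at most $\gamma$ outside its heaviest point $z_{t,j}$.

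By Hoeffding's inequality, all estimates in Step 2 are accurate with probability at least $1-\delta/3$, using a number of batches independent of $\rho$. On these events,
$$\big|\hat A(t,j,k,s)-p_t(z_{t,j})\,(G_k(z_{t,j}-s)-q)\big|\le2\gamma.\tag{5}$$
Empty buckets do not trigger Step 3. Hence, if Step 3 returns $k$, then $z_{t,j}$ certifies $k$. This proves reliability.

**Termination.** Suppose that (1) holds for arm $k$, and let $z_+$ be the discretization of $M$. Any reward that is at least $M-\epsilon/2$ discretizes to at least $z_+-1$. Thus (2) gives
$$G_k(z_+-2)\le q-\Delta,\qquad G_a(z_+)\ge q+\Delta\quad(a\ne k).$$
Let $z_-$ be the least integer with $\min_{a\ne k}G_a(z_-)\ge q+\Delta/2$. Every $z\in[z_-,z_+]$ satisfies (3) with margin $\Delta/2$. By minimality of $z_-$, some arm gives this interval mass at least $\Delta/2$. The uniform mixture of the arms therefore gives it mass at least $\Delta/2K$.

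Apply Lemma 1 with $r=m-1$ to the mixture conditioned on $[z_-,z_+]$. Removing the conditioning costs a factor of at most $(2K/\Delta)^m$. Hence $\mathbb P[V\in J]\ge\beta$, so there is a hint $t\in\mathcal N\cap J$. For this hint, some $z\in[z_-,z_+]$ has $p_t(z)\ge\beta$.

Since $\beta>\gamma$, this $z$ is the heaviest point of its bucket. Since $p_t(z)\Delta/2\ge5\gamma$, inequality (5) shows that Step 3 returns an arm. ∎

## Appendix B. Proof of Lemma 3 (Chebyshev Sign Pattern)

**(i)** With $\alpha=\pi/N$, we have $\sqrt{u_j(1-u_j)}=\frac12\sin j\alpha$ and
$$u_{j+1}-u_j=\sin\big((j+\tfrac12)\alpha\big)\sin\tfrac\alpha2=\tfrac12\big(\sin j\alpha+\sin(j+1)\alpha\big)\tan\tfrac\alpha2.$$
The formula follows by induction on $j$.

**(ii)** Under the substitution $x=(1-\cos\theta)/2$, the function $\xi_N$ becomes $\operatorname{sgn}\sin N\theta$. This is odd, and its Fourier frequencies are odd multiples of $N$. On $\mathbb R$, define $J_0=1$ and
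$$J_i(\theta)=\int_0^\theta J_{i-1}(t)\,(\operatorname{sgn}\sin Nt)^{\mathbf 1\{i\in S\}}\,\frac{\sin t}2\,dt.$$
The integral in the lemma equals $J_r(\pi)$.

Let $s_i=|S\cap[i]|$. We claim that $J_i$ is $2\pi$-periodic, has parity $(-1)^{s_i}$, and has all its frequencies within distance $i$ of $N(s_i+2\mathbb Z)$.

Assume this for $i-1$. Then the integrand defining $J_i$ has frequencies in the stated set, and has parity $(-1)^{s_i+1}$. If $s_i$ is even, the integrand is odd, so its mean is zero. If $s_i$ is odd, its mean is zero because $i<N$ excludes the frequency $0$. In both cases $J_i$ is periodic with the stated parity. Integration can add only the frequency $0$. This frequency is allowed when $s_i$ is even, and it is absent when $s_i$ is odd because $J_i$ is then odd. This proves the claim.

Since $s_r$ is odd, $J_r$ is odd and $2\pi$-periodic. Hence $J_r(\pi)=0$. ∎

## Appendix C. Analysis of Algorithm 2

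### C.1 Proof of Lemma 2 (Rank Weights)

**Approximating the step.** We use the classical interpolation argument for best $L^1$ approximation. Let $N=D+2$, and let $u_j$ be the largest node not exceeding $q$. If $C_q$ is large, then $2\le j\le N-2$. Let $P_0$ be the polynomial of degree at most $N-3$ that equals $1$ at $u_1,\dots,u_{j-1}$ and $0$ at $u_{j+1},\dots,u_{N-1}$.

By Rolle's theorem, $P_0'$ has a zero between any two consecutive nodes of the same group. These $N-4$ zeros exhaust its degree. Hence $P_0$ decreases from $1$ to $0$ on $[u_{j-1},u_{j+1}]$. Moreover, $P_0-1$ on the left and $P_0$ on the right have only the prescribed zeros, all of them simple.

It follows that $\mathbf 1_{[0,u_j]}-P_0$ changes sign exactly at $u_1,\dots,u_{N-1}$. By Lemma 3(ii) with $S=\{r\}$, the function $\xi_N$ is orthogonal to all polynomials of degree at most $N-2$. Therefore
$$\|\mathbf 1_{[0,u_j]}-P_0\|_1=\Big|\int_0^1(\mathbf 1_{[0,u_j]}-P_0)\,\xi_N\Big|=\sqrt{u_j(1-u_j)}\,\tan\frac\pi{2N}.$$

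Put $P(u)=P_0(uu_j/q)$, which has degree less than $D$. Rescaling multiplies the error by at most $q/u_j=1+O_q(1/D)$, so
$$\|P-\mathbf 1_{[0,q]}\|_1\le\frac{\pi\sigma}{2D}+O_q(D^{-2}).$$
On the other hand,
$$\frac\Delta2\ge\frac{\pi\sigma}{2(D-C_q)}\ge\frac{\pi\sigma}{2D}+\frac{\pi\sigma C_q}{2D^2}.$$
For large $C_q$, the error is thus at most $\Delta/2-1/(2D^2)$.

In particular, $\|P\|_1\le2$. The orthonormal Legendre polynomial of degree $i$ on $[0,1]$ is bounded by $\sqrt{2i+1}$. Expanding $P$ in this basis gives $\|P\|_2^2\le D^2\|P\|_1^2\le4D^2$.

**Bounding the weights.** Consider the Bernstein–Durrmeyer operator (see Derriennic, 1981),
$$\mathcal Mg=\frac1m\sum_i\langle g,b_i\rangle\,b_i,$$
which is self-adjoint on $L^2[0,1]$. We have
$$\langle u^d,b_i\rangle=\frac{i(i+1)\cdots(i+d-1)}{(m+1)\cdots(m+d)},\qquad \frac{b_i(u)}m=\mathbb P[\mathrm{Bin}(m-1,u)=i-1].$$
Hence, for $d<m$, the image $\mathcal Mu^d$ is a polynomial of degree $d$ with leading coefficient $\Lambda_d=\prod_{i=1}^d\frac{m-i}{m+i}$. So $\mathcal M$ preserves the polynomials of degree less than $D$, and its least eigenvalue on them is $\Lambda_{D-1}>0$.

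Set $w_i=\langle\mathcal M^{-1}P,b_i\rangle$. Then $\frac1m\sum_iw_ib_i=P$, and
$$\frac1m\sum_iw_i^2=\langle\mathcal M^{-1}P,P\rangle\le\frac{4D^2}{\Lambda_{D-1}}.\qquad∎$$

### C.2 Proof of Theorem 2 (Range-Free Upper Bound)

Fix a pair $(k,a)$. Let $X$ be the value of one pull after the shift by $\epsilon$, and let $F$ be its CDF. Give the pull the label $+1$ if it came from $a$, and $-1$ otherwise. With an independent uniform tie-breaker $V$, put
$$U=F(X^-)+V\,(F(X)-F(X^-)).$$
Then $U$ is uniform, $X=F^{-1}(U)$ almost surely, and the agent sorts the batch by $U$.

Let $g(u)\in[-1,1]$ be the conditional mean of the label given $U=u$, and let $h_{k,a}=\int_0^qg$. Then
$$\mathbb P[U\le q\mid a]=q+h_{k,a},\qquad\mathbb P[U\le q\mid k]=q-h_{k,a}.\tag{6}$$

**Accuracy.** The label of the $i$-th smallest value has mean $\int gb_i$. By Lemma 2, $\mathbb E[w_IL]$ is within $\Delta/2-1/(2D^2)$ of $h_{k,a}$. Thus, with probability at least $1-\delta$, every pair satisfies $|\hat h_{k,a}-h_{k,a}|<\Delta/2$. We assume this event below.

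**Reliability.** If $k$ is returned, then $h_{k,a}>0$ for every $a\ne k$. Let $x=F^{-1}(q)$. Almost surely, $\{X<x\}\subseteq\{U\le q\}\subseteq\{X\le x\}$. By (6), we have $F_a(x)>q$, while a reward of arm $k$ is below $x-\epsilon$ with probability less than $q$. Hence $Q_a(q)\le x\le Q_k(q)+\epsilon$.

**Termination.** If $k$ satisfies (1), then (2) gives
$$\mathbb P[X\le M\mid a]\ge q+\Delta,\qquad\mathbb P[X\le M\mid k]\le q-\Delta.$$
Up to null sets, one of the events $\{X\le M\}$ and $\{U\le q\}$ contains the other. In either case, (6) yields $h_{k,a}\ge\Delta$. So $k$ passes the final test.

**Cost.** The second moment of $w_IL$ is $\frac1m\sum_iw_i^2$. Median-of-means therefore needs $O\big(D^4\log(K/\delta)\cdot\frac1m\sum_iw_i^2\big)$ batches per pair, and Lemma 2 gives the stated bound. Finally, for $m\ge2D$,
$$\sum_{i<D}\log\frac{m+i}{m-i}=\frac{D(D-1)}m\big(1+O(D^2/m^2)\big).\qquad∎$$

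## Appendix D. Proof of Proposition 1 (Reduction to Rankings)

We use the following bound of Erdős and Rado (1952). For each $m\ge1$ there is a constant $C$ such that, if $r\ge2$ and $\log^{(m)}n\ge Csr\log r$, then every $r$-colouring of the $(m+1)$-subsets of $[n]$ has a monochromatic set of size $s$.

**Lemma 4 (Flat blocks).** *For each $m$ there is $C_m$ with the following property. Let $N\ge m$, $\eta\in(0,1)$ and $\log^{(m)}n\ge(2N/\eta)^{C_m}$. Let $v$ map the increasing $m$-tuples from $[n]$ into the unit ball of a real Hilbert space. Then there are nonempty sets $B_1<\dots<B_N$ in $[n]$ such that, for every increasing $I\in[N]^m$,*
$$\|\bar v(I)-\bar v(I_0)\|\le\eta.$$
*Here $\bar v(I)$ is the average of $v$ over $B_{I_1}\times\dots\times B_{I_m}$, and $I_0=(1,\dots,m)$.*

*Proof.* Let $\theta=\eta^2/(10m^2)$ and $L=\lceil1/\theta\rceil$. For an increasing $(m+1)$-tuple $y$, let $y^{-j}$ be $y$ without its $j$-th entry. Colour $y$ by the $m$ numbers
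$$\langle v(y^{-j}),v(y^{-(j+1)})\rangle,\qquad j\in[m],$$
each rounded down to a multiple of $\theta$. There are at most $(4/\theta)^m$ colours. For large $C_m$, there is thus a monochromatic set of size $NL$, with some colour $(a_1,\dots,a_m)$. Split it into $N$ consecutive blocks of size $L$.

Suppose that the increasing tuples $I$ and $I'$ differ only in position $j$. Fix all other coordinates in their blocks. Let $v_s$ be the value of $v$ when the $j$-th coordinate is $s\in B_{I_j}\cup B_{I'_j}$. For $s\ne t$, we have $\langle v_s,v_t\rangle\in[a_j,a_j+\theta]$.

Put $d_s=1/L$ on the first of these two blocks and $d_s=-1/L$ on the second. Since $\sum_sd_s=0$,
$$\Big\|\sum_sd_sv_s\Big\|^2=\sum_{s,t}d_sd_t\big(\langle v_s,v_t\rangle-a_j\big)\le4\theta+\frac6L\le10\theta.$$
Averaging over the other coordinates gives $\|\bar v(I)-\bar v(I')\|\le\eta/m$. Any $I$ can be changed into $I_0$ in at most $m$ such steps, by lowering its entries from left to right. ∎

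We now prove the proposition.

**Step 1: Padding.** Let $\zeta=(|p-q|+\Delta)/\min(q,1-q)$. By (4), we have $\zeta<1$ and $(1-\zeta)A>\Delta/2$. After an increasing change of variable, we may assume that $F_\pm$ are concentrated on $(0,1)$. Put
$$\alpha_1=q-(1-\zeta)p-\Delta/2,\qquad\alpha_2=\alpha_1+\Delta.$$
Both numbers are within $|p-q|+\Delta/2$ of $\zeta q$, so they lie in $[0,\zeta]$. Define the CDFs
$$P_1=\alpha_1\mathrm{Unif}(-1,0)+(1-\zeta)F_-+(\zeta-\alpha_1)\mathrm{Unif}(1,2),$$
$$P_2=\alpha_2\mathrm{Unif}(-1,0)+(1-\zeta)F_++(\zeta-\alpha_2)\mathrm{Unif}(1,2).$$
Define $P'_1,P'_2$ in the same way, with $F_+$ and $F_-$ exchanged. Then
$$P_1(x)<q-\Delta,\qquad P_2(x)>q+\Delta,\qquad P'_1(x)>q>P'_2(x).\tag{7}$$

A batch from these laws can be generated by drawing from $F_\pm$ and then replacing some entries by padding. The effect of this replacement on the ranking is the same random map under $P$ and $P'$. By data processing, for any list of arms, the KL divergence of the ranking law under $P'$ from that under $P$ is at most $\kappa$.

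**Step 2: Choosing the blocks.** Fix an algorithm attaining $T=T_m(\rho,\Delta)$. Arms $3,\dots,K$ will always pay $0$, so we may treat each query as one that uses only arms 1 and 2. For each seed, the first $T$ queries form a binary tree with fewer than $2^T$ nodes, where we insert dummy queries after the algorithm stops.

Let $n=\lfloor\rho/2\rfloor$. For an increasing $y\in[n]^m$, let $v(y)$ be the function
$$(\text{seed},\text{node},\mathbf r)\ \mapsto\ f_{\text{seed},\text{node}}(2\epsilon y_{\mathbf r(1)},\dots,2\epsilon y_{\mathbf r(m)}),$$
where $\mathbf r$ ranges over the permutations of $[m]$. Give the seed its own law, and let the node and $\mathbf r$ be uniform. Then $v(y)$ lies in the unit ball of $L^2$. Set
$$N=1+20m^22^T,\qquad\eta=(20\cdot2^TN^mm!)^{-1}.$$
We have $\log(N/\eta)=O_m(T+1)$. So if $c'_m$ is small, $\rho$ is large and $T<c'_m\log^{(m+1)}\rho$, then Lemma 4 provides blocks $B_1<\dots<B_N$. These blocks do not depend on the seed. It remains to show that $T\kappa\ge1/6$ in this case.

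**Step 3: The two instances.** Cut the line into $N$ intervals, with $x$ among the cut points, so that each has mass at most $2/(N-1)$ under both $P_1$ and $P_2$. In instance $\nu$, arm $k\in\{1,2\}$ draws from $P_k$. If the draw falls in the $i$-th interval, the arm pays $2\epsilon$ times a uniform element of $B_i$. Define $\nu'$ in the same way from $P'$, using its own cuts and the same blocks.

All rewards lie in $[0,\lambda]$, and distinct rewards differ by at least $2\epsilon$. By (7), we have $\nu\in\mathcal E_\Delta$, and arm 1 is the only $\epsilon$-optimal arm of $\nu$. Also by (7), arm 1 is not $\epsilon$-optimal in $\nu'$. The event that the algorithm returns arm 1 within $T$ batches thus has probability at least $1-2\delta$ under $\nu$, and at most $\delta$ under $\nu'$. So the two joint laws of the seed and the first $T$ bits are at total variation distance at least $1/2$.

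**Step 4: Simulation from rankings.** Consider a simulated run in which, at each node, we draw the ranking $\mathbf r$ of a batch from $P$ and answer $1$ with probability $\bar v(I_0)(\text{seed},\text{node},\mathbf r)$.

In the real run on $\nu$, the $m$ draws fall in distinct intervals except with probability at most $m^2/(N-1)$. Given distinct intervals with sorted indices $I$, and given the ranking $\mathbf r$, the real answer is $1$ with probability $\bar v(I)(\text{seed},\text{node},\mathbf r)$. We sum the discrepancies over all nodes, tuples $I$ and rankings, and average over the seed. The real and simulated runs are then within total variation distance
$$2^T\Big(\frac{m^2}{N-1}+N^mm!\,\eta\Big)=\frac1{10}.$$
The same holds for $\nu'$ and the simulation from $P'$.

The two simulations apply the same random maps to the rankings. By Step 1, the chain rule and Pinsker's inequality, their distance is at most $\sqrt{T\kappa/2}$. Hence
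$$\frac12\le\frac15+\sqrt{T\kappa/2},$$
which gives $T\kappa\ge1/6$. ∎

## Appendix E. Proof of Theorem 4 (Range-Free Lower Bound)

Fix $\eta\in(0,1)$. The hypotheses imply $\Delta\to0$. Implied constants below depend only on $q$ and $\eta$.

**The base density.** For $b>0$, consider the density
$$f(y)\propto\exp\big((1-q)y-b\log(1+e^{y/b})\big).$$
Let $y_q$ be its $q$-quantile, let $\varphi=\log f$, and let $\mathcal I=\int f\varphi'^2=-\int f\varphi''$ be its Fisher information.

As $b\to0$, the density $f$ converges uniformly and in $L^1$ to the asymmetric Laplace density $\sigma^2\exp((1-q)y-\max(y,0))$, whose $q$-quantile is $0$. The score $\varphi'$ converges boundedly to $1-q$ on $y<0$ and to $-q$ on $y>0$. Hence $f(y_q)\to\sigma^2$ and $\mathcal I\to\sigma^2$. Fix $b$ so that
$$f(y_q)^2/\mathcal I\ge(1-\eta)\sigma^2.$$
The function $\varphi$ is analytic on the strip $|\operatorname{Im}z|\le\pi b/2$, and its first three derivatives are bounded there.

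**The two distributions.** Let
$$\omega=(1-\eta)\pi f(y_q)/\Delta,\qquad\xi(y)=\operatorname{sgn}\sin(\omega y+\theta_0).$$
The integral $\int f\xi$ is continuous in $\theta_0$ and changes sign when $\pi$ is added to $\theta_0$. We choose $\theta_0$ so that it vanishes. Then $f\cdot(1\pm\xi)$ are probability densities, and we let $F_\pm$ be their CDFs.

Let $x$ be a point within $2\pi/\omega$ of $y_q$ at which $\xi$ changes from $+1$ to $-1$. The mean-zero antiderivative of $\xi$ equals $\pi/(2\omega)$ at $x$, and it has in turn an antiderivative bounded by $O(\omega^{-2})$. Two integrations by parts give $F_\pm(x)=p\pm A$, with
$$p=q+O(1/\omega),\qquad A=\int_{-\infty}^xf\xi=\frac{\pi f(y_q)}{2\omega}+O(\omega^{-2}).$$
Thus $2A=(1+o(1))\Delta/(1-\eta)$, and (4) holds for small $\Delta$.

**A periodic family.** Fix $e\in\{\pm1\}^m$. Identify each ranking with the cone $\Gamma\subset\mathbb R^m$ of vectors having that ranking. Every such cone has $R_e(\Gamma)>0$. For $z$ in the strip, define
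$$\Phi_\Gamma(z)=\int_\Gamma\prod_{i=1}^mf(y_i+z)\,(1+e_i\xi(y_i))\,dy.$$
This function is analytic, because $|f(y+z)|\le\exp(O(|z|))f(y)$.

Each cone is invariant under translation along $(1,\dots,1)$, and translation by $\pi/\omega$ negates $\xi$. Hence the vector $\Phi=(\Phi_\Gamma)_\Gamma$ has period $2\pi/\omega$, and
$$\Phi(0)=R_e,\qquad\Phi(\pi/\omega)=R_{-e}.$$
We use the norm $\|\Phi\|^2=\sum_\Gamma|\Phi_\Gamma|^2/R_e(\Gamma)$. Applying Cauchy–Schwarz on each cone gives
$$\|\Phi(z)\|^2\le\prod_{i=1}^m\int\frac{|f(y+z)|^2}{f(y)}\,(1+e_i\xi(y))\,dy.\tag{8}$$

**Growth off the real axis.** Put
$$s=\frac{\omega}{m\mathcal I},\qquad E=\omega s=m\mathcal Is^2.$$
The hypotheses give $s\to0$ and $E\to\infty$. For $z=t\pm\mathrm is$ with $|t|\le\pi/\omega$, Taylor's theorem gives, uniformly in $y$,
$$\frac{|f(y+z)|^2}{f(y)^2}=1+2t\varphi'(y)-s^2\varphi''(y)+O(\omega^{-2}+s^3).$$
We have $\int f\varphi'=0$ and $\int f\varphi''=-\mathcal I$. One integration by parts shows that $\int f\varphi'\xi$ and $\int f\varphi''\xi$ are both $O(1/\omega)$. Since $s^2/\omega\le\omega^{-2}+s^4$, each factor in (8) equals $1+\mathcal Is^2+O(\omega^{-2}+s^3)$. Therefore
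$$\|\Phi(t\pm\mathrm is)\|^2\le\exp\big((1+o(1))E\big),$$
uniformly in $e$ and $t$.

**The divergence.** Expand $\Phi(t)=\sum_{j\in\mathbb Z}\hat\Phi_j\exp(\mathrm ij\omega t)$. In the integral defining $\hat\Phi_j$, shift the contour to $\operatorname{Im}z=-s\operatorname{sgn}j$. The vertical sides cancel by periodicity, so for $j\ne0$,
$$\|\hat\Phi_j\|\le\exp\big(-|j|E+(1+o(1))E/2\big).$$
Consequently,
$$\mathrm{KL}(R_{-e}\|R_e)\le\chi^2(R_{-e}\|R_e)=\|\Phi(\pi/\omega)-\Phi(0)\|^2\le\Big(2\sum_{j\ne0}\|\hat\Phi_j\|\Big)^2\le\exp\big(-(1-o(1))E\big).$$

Letting $\rho\to\infty$ in Proposition 1 yields $T_m(\infty,\Delta)\ge\exp((1-o(1))E)$. Finally,
$$E=\frac{(1-\eta)^2\pi^2f(y_q)^2}{\mathcal I\,m\Delta^2}\ge(1-\eta)^3\,\frac{m_*^2}m.$$
Since $\eta$ was arbitrary, the theorem follows. ∎
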